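# Isolating the $k$-th Ordered Solution of Explicit AND/OR Structures with Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly the ordered solutions of an acyclic AND/OR structure become expensive. The structure has $m$ swap options, its OR edges have independent costs with densities at most $\phi$, and $\Delta_k$ is the cost of the $k$-th solution minus the optimal cost. For AND/OR trees with arbitrary cost-independent side conditions, a class that includes all 0/1 optimization problems, we prove

$$\Pr[\Delta_k\le t]\le \frac{(24\,m\phi t)^j}{(j!)^2},\qquad j=\lceil\log_2 k\rceil .$$

This extends the isolation lemma to every rank. It is optimal up to the constant 24 when $j\le m$ and $m\phi t\le j^2$. The bound also holds for solution graphs of AND/OR DAGs without side conditions, but it can fail when shared nodes and side conditions occur together.

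For solution graphs in all these settings we prove $\mathbb E\Delta_k\ge 3\ln^2k/(2\pi^2m\phi)$, and the constant is best possible. For the distinct costs under tree based semantics, without side conditions, the best constant is exactly half as large. Finally, when the logarithms of the distribution functions are Lipschitz, we give a bound that depends on the size of a solution instead of the size of the structure.

## 1. Introduction

AND/OR structures describe problems that decompose into conjunctions and disjunctions of subproblems. They arise in planning, knowledge compilation, service composition and dynamic programming. Since a cost function rarely captures all preferences of a user, it is useful to offer several solutions in order of cost. Elliott (2007) computes such a list bottom-up. Ghosh, Sharma, Chakrabarti, and Dasgupta (2012) compute it top-down with the algorithms ASG and LASG, which modify the optimal solution by *swap options*. Eppstein (2014) surveys related methods.

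The premise of this work is that a small sacrifice in cost buys many alternatives. We ask how many it can buy. For worst-case costs the question is empty, since all solutions may tie. We therefore let an adversary choose the structure, the side conditions and the distribution of each cost, subject to independence and a bound $\phi$ on the densities.

For the second solution, the answer is the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987). In the continuous form of Beier and Vöcking (2006), it states that $\Pr[\Delta_2\le t]\le 2m\phi t$ for every 0/1 problem with $m$ variables. Klivans and Spielman (2001) allow integer coefficients and lose a factor proportional to their range. The closest earlier result is the generalized winner gap of Röglin and Teng (2009). It gives a bound of the form $A_j(m\phi t)^j$ at rank $2^{j-1}+1$, where $A_j$ grows with $j$. Such a bound says nothing once $m\phi t\ge1$, however large the rank is.

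Larger slacks have been studied in particular random models. Following Dey, Dubey, and Molinaro (2021), Borst, Dadush, Huiberts, and Tiwari (2020) bound search trees of random integer programs by counting points of small reduced cost. Their bound is exponential in the square root of the slack, with a further factor exponential in the number of constraints. Aldous, Bordenave, and Lelarge (2009) and Chatterjee and Ray (2024) study how far near-optimal solutions can be from one another.

In this paper we establish the following results.

a. We determine the worst-case probability of $\Delta_k\le t$ for all $k$, up to a constant factor in $t$. This covers trees with side conditions and DAGs without them. The bound is informative until $m\phi t$ is of order $\log^2k$.

b. We show that shared nodes and side conditions together can weaken isolation. For the third solution, the worst-case loss is logarithmic in the participation count.

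c. We prove lower bounds on the expected gap with best possible constants, for both solution semantics. The constants come from the Hardy–Ramanujan asymptotics for partitions.

Section 2 gives the definitions. Sections 3 and 4 treat trees and DAGs. Section 5 concerns expected gaps, and Section 6 concerns structures that are much larger than their solutions. Section 7 concludes. The proofs are in Appendices A–C.

## 2. Definitions

An AND/OR DAG is a finite rooted DAG whose non-terminal nodes are AND nodes or OR nodes. Edges leaving an OR node are *OR edges*. Parallel edges may leave an AND node; they can be removed by subdivision. Every edge $e$ has a real cost $c_e$. Node costs can be moved to the incoming edges, so we omit them.

**Definition 2.a [Solution Graph and Participation Count]** A *solution graph* $S$ contains the root, exactly one outgoing edge of each of its OR nodes, and all outgoing edges of each of its AND nodes. All its nodes are reachable from the root within $S$. The *participation count* $p_S(v)$ is the number of paths from the root to $v$ in $S$. For an edge $e$ leaving $v$, put $p_S(e)=p_S(v)$ if $e\in S$, and $p_S(e)=0$ otherwise. □

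This is the *default semantics* of Ghosh et al. (2012), and their recursively defined cost equals $\sum_e p_S(e)c_e$. Under *tree based semantics*, the solutions are those of the tree obtained by unfolding the DAG, and all copies of an edge share its cost. We use default semantics unless stated otherwise.

**Definition 2.b [Perturbed Costs]** At each OR node one outgoing edge is designated as the *reference edge*. The other OR edges are *perturbed*. Their number $m\ge1$ equals the number of swap options. The perturbed costs are independent and have densities at most $\phi$. All other costs are fixed. □

The other costs may also be random and independent of the perturbed ones, since we can condition on them.

**Definition 2.c [Side Conditions]** An *instance* also specifies a nonempty set $\mathcal F$ of feasible solution graphs and a function $g:\mathcal F\to\mathbb R$. Both are fixed before the costs are drawn. The cost of $S\in\mathcal F$ is

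$$C(S)=g(S)+\sum_e p_S(e)c_e .$$

The instance is *plain* if all solution graphs are feasible and $g=0$. It is *single-use* if $p_S(e)\le1$ for every perturbed edge $e$ and every $S\in\mathcal F$. □

**Definition 2.d [Gap]** The *excess* of a solution is its cost minus the optimal cost. The *gap* $\Delta_k$ is the $k$-th smallest excess, counted with multiplicity, and is $\infty$ if $|\mathcal F|<k$. For $t\ge0$, let $N(t)$ be the number of feasible solutions of excess at most $t$. We write $\lambda=m\phi t$. □

**Property 2.1** *For every set $Y$ of at least two solution graphs, there are a perturbed edge $e$ and an integer $p\ge1$ such that $\{p_S(e):S\in Y\}=\{0,p\}$. In particular, a solution graph is determined by its set of perturbed edges.*

To see this, take the first OR node $v$, in topological order, at which the members of $Y$ do not all behave alike. The participation count of $v$ is determined by the choices at earlier nodes. Hence all members contain $v$ with the same count $p$. They use at least two different edges of $v$, and one of these is perturbed.

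### 2.1 Example

The *cube* $Q_m$ is the tree whose root is an AND node with $m$ OR children, each having two terminal children. In the *uniform cube*, the instance is plain, the reference edges cost $1/(2\phi)$, and the perturbed costs are uniform on $[0,1/\phi]$. The swap options then have independent costs $U_1,\dots,U_m$, uniform on $[0,1/(2\phi)]$. The gaps are the sorted subset sums of these numbers.

With general distributions and side conditions, $Q_m$ expresses every problem of minimizing $g(x)+c\cdot x$ over a subset of $\{0,1\}^m$.

## 3. Isolating Ordered Solutions for AND/OR Trees

Every instance on a tree is single-use. So is every instance on a DAG in which no solution reaches an OR node twice, such as the DAG of matrix-chain multiplication.

**Theorem 3.1** *Let $k\ge2$ and $j=\lceil\log_2k\rceil$. Every single-use instance satisfies*

$$\Pr[\Delta_k\le t]\le\frac{(24\lambda)^j}{(j!)^2}\le\left(\frac{178\,\lambda}{j^2}\right)^{j}. \tag{1}$$

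*If $j\le m$ and $\lambda\le j^2$, the uniform cube satisfies*

$$\Pr[\Delta_k\le t]\ge\left(\frac{\lambda}{2j^2}\right)^{j}.$$

Thus no system of constraints creates near-ties much more readily than independent swap options do.

The proof looks for sets of edges on which the near-optimal solutions show every possible pattern. Such a set confines its own costs to a region of small volume. One of its patterns is shared by many near-optimal solutions, and their cost differences depend only on the remaining edges. The two probabilities can therefore be multiplied, which gives a recurrence on the rank.

The method also applies to the discrete setting of the original isolation lemma.

**Theorem 3.2** *Suppose instead that the perturbed costs of a single-use instance are independent integers, each taking any given value with probability at most $\phi$. Then (1) holds with $\lambda=m\phi(t+j/2)$.*

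For example, with costs uniform on $\{1,\dots,W\}$, the probability that $k$ or more solutions tie for the optimum is at most $(89m/(Wj))^j$.

**Corollary 3.3** *With the costs of Definition 2.b, every single-use instance satisfies $\mathbb E[N(t)^r]\le\exp\big(10\sqrt{2^r\lambda}\big)$ for all $r>0$.*

Suppose an algorithm lists the solutions of excess at most $t$ in time polynomial in $N(t)$ and the input size $n$, as ASG does on plain trees. By Corollary 3.3, its expected time is polynomial whenever $\lambda=O(\log^2n)$, whatever the degree of its dependence on $N(t)$.

## 4. Isolating Ordered Solutions for AND/OR DAGs

In a DAG, participation counts can be exponential in the number of nodes, and one swap can change the cost of another.

### 4.1 DAGs without Side Conditions

For plain instances the uniform cube is exactly the worst case.

**Theorem 4.1** *Every plain instance can be coupled with the uniform cube having the same $m$ and $\phi$ so that, for all $k$ simultaneously, its gap $\Delta_k$ is at least that of the cube. Hence (1) and Corollary 3.3 hold for all plain instances.*

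### 4.2 DAGs with Side Conditions

Let $H_n=1+1/2+\dots+1/n$.

**Theorem 4.2**

a. *If all participation counts in feasible solutions are at most $P$, then for $k\ge2$ and $j=\lceil\log_2k\rceil$,*
$$\Pr[\Delta_k\le t]\le(2\lambda)^j(1+H_P)^{j-1}.$$

b. *For every $n\ge2$ and $0<t\le1/(8n^2)$, there is an instance with $\phi=1$, $m=3n-1$ and $P=3n+1$ such that*
$$\Pr[\Delta_3\le t]\ge\lambda^2H_n/48 .$$

The bound for the second solution is thus unaffected by participation counts. For the third solution, the worst-case ratio $\Pr[\Delta_3\le t]/\lambda^2$ is $\Theta(\log P)$. In particular, (1) does not extend to all instances, even with a larger constant.

## 5. Expected Gaps

### 5.1 Default Semantics

The loss in Theorem 4.2 does not affect the worst-case expected gap.

**Theorem 5.1** *For every instance, with arbitrary side conditions and participation counts, and every $k\ge2$,*

$$\mathbb E\Delta_k\ge\frac{3}{2\pi^2}\cdot\frac{\ln^2k}{m\phi}.$$

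*The uniform cube attains this bound up to a factor $1+o(1)$ as $k\to\infty$ with $m\ge\ln^2k$.*

The proof bounds the entropy of a Gibbs distribution on the solutions. For independent binary choices, the calculation is the familiar one for two-level systems in glasses (Anderson, Halperin, & Varma, 1972). We show that the same value bounds the entropy under arbitrary interactions.

### 5.2 Tree Based Semantics

Under tree based semantics, the same swap made in different copies of a node gives the same cost. We therefore consider $\Gamma_k$, the $k$-th smallest *distinct* excess, which is $\infty$ if there are fewer than $k$ such values.

No analogue of (1) holds. If the OR node of the uniform cube $Q_1$ is reached through $k-1$ parallel edges, then $\Gamma_k=(k-1)U_1$. So $\Pr[\Gamma_k\le t]$ is linear in $t$ near zero. The expected gap nevertheless loses only a factor of two.

**Theorem 5.2** *Under tree based semantics without side conditions, every AND/OR DAG with perturbed costs satisfies, for $k\ge2$,*

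$$\mathbb E\Gamma_k\ge\frac{3}{4\pi^2}\cdot\frac{\ln^2k}{m\phi}.$$

*There are DAGs attaining this bound up to a factor $1+o(1)$ as $k\to\infty$ with $m\ge\ln^2k$.*

The two constants reflect two kinds of partitions. In the cube each swap option is applied at most once, so solutions correspond to partitions into distinct parts. Tree based semantics permits repetition, which gives unrestricted partitions.

## 6. Ramifications for Large AND/OR Structures

A search space, especially an implicitly specified one, can be far larger than any of its solutions. A density bound alone cannot remove the dependence on $m$. Indeed, a single OR node with many independent uniform costs has a second gap of order $1/(m\phi)$. A different condition on the distributions does remove it.

**Definition 6.e [Regular Cost]** A random cost with distribution function $F$ is *$L$-regular* if $F(x)e^{-Lx}$ is non-increasing, that is, if $\ln F$ is $L$-Lipschitz. □

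Examples are any constant plus Laplace or logistic noise of scale $1/L$, and any constant minus an exponential variable of rate $L$. Such costs are unbounded below, which causes no difficulty in an acyclic structure.

**Theorem 6.1** *Suppose the perturbed costs are independent and $L$-regular, and every feasible solution graph contains at most $s\ge1$ perturbed edges. Then, for arbitrary side conditions and participation counts, and every $k\ge2$,*

$$\mathbb E\Delta_k\ge\frac{3\ln^2k}{L\,(2\pi^2s+6\ln k)}.$$

*There are instances attaining this bound up to a factor $1+o(1)$ as $k\to\infty$ with $\ln^2k=o(s)$.*

## 7. Conclusion

Under independent perturbations of bounded density, the $k$-th solution graph has expected excess at least $3\ln^2k/(2\pi^2m\phi)$. Independent swap options are asymptotically the worst case. They also give the worst lower tail, exactly among plain instances and up to a constant factor in the slack among single-use instances.

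Two questions remain open. We have not determined the best constant in (1). When shared nodes and side conditions occur together, we have determined the dependence of the tail on $P$ for the third solution, but not for general $k$.

## Appendix A. Proofs for AND/OR Trees

Let $R$ be the set of perturbed edges. By Property 2.1, a single-use instance can be viewed as a nonempty family $\mathcal F\subseteq2^R$. Its costs are $g(x)+c(x)$, where $c(x)=\sum_{e\in x}c_e$ and $g$ now includes the fixed costs.

A family $Y$ *shatters* a set $I$ if $\{x\cap I:x\in Y\}=2^I$. We use two classical facts.

a. Every finite family $Y$ shatters at least $|Y|$ sets, counting the empty set (Pajor, 1985).

b. A compact convex set $K\subseteq\mathbb R^i$ of $\ell_1$-diameter at most $d$ has volume at most $d^i/i!$. Indeed, $\operatorname{vol}K\le\operatorname{vol}\frac12(K-K)$ by the Brunn–Minkowski inequality (Gardner, 2002), and $\frac12(K-K)$ lies in the $\ell_1$-ball of radius $d/2$.

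For $J\subseteq I\subseteq R$, define the *fiber* $\mathcal F_{I,J}=\{x\in\mathcal F:x\cap I=J\}$. Let $A_I$ be the event that all fibers over $I$ are nonempty and their minimum costs differ pairwise by at most $t$.

**Lemma A.1** *If $|I|=i\ge1$, then conditionally on the costs outside $I$, the probability of $A_I$ is at most $(2\phi t)^i/i!$.*

Proof: **[Lemma A.1]** We may assume that all fibers are nonempty. The minimum cost in $\mathcal F_{I,J}$ is $b_J+c(J)$, where $b_J$ is fixed by the conditioning. So $A_I$ says that the costs on $I$ lie in the closed convex set

$$K=\{c\in\mathbb R^I:\ |b_J+c(J)-b_{J'}-c(J')|\le t\ \text{ for all }J,J'\subseteq I\}.$$

Given $c,c'\in K$, put $J=\{e:c_e>c'_e\}$ and $J'=I\setminus J$. Then

$$\|c-c'\|_1=\big(c(J)-c(J')\big)-\big(c'(J)-c'(J')\big)\le2t .$$

By fact (b), $K$ has volume at most $(2t)^i/i!$. The joint density on $I$ is at most $\phi^i$. □

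Fix $t$ and the cost distributions. Let $q_j$ be the supremum of $\Pr[N(t)>2^{j-1}]$ over all nonempty $\mathcal F\subseteq2^R$ and all $g$. Thus $q_0=1$.

**Lemma A.2** *For $j\ge1$,*

$$2^{j-1}q_j\le\sum_{i=1}^{j}\frac{(4\lambda)^i}{(i!)^2}\,q_{j-i}.$$

Proof: **[Lemma A.2]** Fix $\mathcal F$ and $g$. For $|I|=i\le j$ and $J\subseteq I$, let $B_{I,J}$ be the event that more than $2^{j-i-1}$ members of $\mathcal F_{I,J}$ are within $t$ of the minimum of that fiber. A nonempty fiber is itself an admissible family, so $\Pr[B_{I,J}]\le q_{j-i}$.

Cost differences within a fiber do not involve the costs on $I$. Hence $B_{I,J}$ is determined by the costs outside $I$, and Lemma A.1 gives

$$\Pr[A_I\cap B_{I,J}]\le\frac{(2\phi t)^i}{i!}\,q_{j-i}.$$

Suppose $N(t)>2^{j-1}$, and choose a family $Y$ of exactly $2^{j-1}+1$ solutions of excess at most $t$. By fact (a), $Y$ shatters at least $2^{j-1}$ nonempty sets. Let $I$ be one of them, of size $i$. Then:

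a. $i\le j$, because $2^i\le|Y|\le2^j$.

b. $A_I$ holds, because every fiber over $I$ meets $Y$.

c. Some $B_{I,J}$ holds, because one of the $2^i$ fibers contains more than $2^{j-i-1}$ members of $Y$.

Consequently

$$2^{j-1}\,\mathbf 1[N(t)>2^{j-1}]\le\sum_{1\le|I|\le j}\ \sum_{J\subseteq I}\mathbf 1[A_I\cap B_{I,J}].$$

There are at most $(2m)^i/i!$ pairs $(I,J)$ with $|I|=i$. Taking expectations proves the lemma. □

Proof: **[Theorem 3.1]** We show $q_j\le(24\lambda)^j/(j!)^2$ by induction on $j$. The case $j=0$ is immediate. For $j\ge1$, Lemma A.2 gives

$$2^{j-1}q_j\le\frac{(24\lambda)^j}{(j!)^2}\sum_{i=1}^j\binom ji^2 6^{-i}.$$

Put $y=6^{-1/2}$, so that $(1+y)^2<2$. Since $\binom ji^2\le\binom{2j}{2i}$, the last sum is at most

$$\frac{(1+y)^{2j}+(1-y)^{2j}}2-1<2^{j-1}.$$

This completes the induction. Now $\Delta_k\le t$ implies $N(t)\ge k>2^{j-1}$, which gives the first inequality of (1). The second follows from $j!\ge(j/e)^j$ and $24e^2<178$.

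For the lower bound, choose $j$ disjoint blocks of $\lfloor m/j\rfloor\ge m/(2j)$ OR nodes in the uniform cube. Each block independently contains a swap of cost at most $t/j$ with probability at least $1-e^{-\lambda/j^2}\ge\lambda/(2j^2)$. If every block does, choose one such swap from each. Their subsets give $2^j\ge k$ solutions of excess at most $t$. □

Proof: **[Theorem 3.2]** Consider the set $K$ in Lemma A.1. The unit cubes centered at its integer points have disjoint interiors. They lie in $K+[-\frac12,\frac12]^i$, which has $\ell_1$-diameter at most $2t+i$. Hence the conditional probability of $A_I$ is at most $\phi^i(2t+i)^i/i!$. The induction up to $j$ uses only sets with $i\le j$. It therefore goes through with $\lambda=m\phi(t+j/2)$. □

Proof: **[Corollary 3.3]** Grouping the values of $N(t)$ into the ranges $(2^{j-1},2^j]$ gives

$$\mathbb E[N(t)^r]\le\sum_{j\ge0}\frac{(24\cdot2^r\lambda)^j}{(j!)^2}.$$

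Now use $\sum_jx^j/(j!)^2\le\big(\sum_jx^{j/2}/j!\big)^2=e^{2\sqrt x}$ and $2\sqrt{24}<10$. □

## Appendix B. Proofs for AND/OR DAGs

In a plain instance, let $C_{opt}(v)$ be the optimal cost below $v$. The *aggregated cost* of an OR edge $e=(v,w)$ is $c_e+C_{opt}(w)$. Put $\delta_e=c_e+C_{opt}(w)-C_{opt}(v)\ge0$.

The excess of a solution below an AND node is the sum of the excesses below its children. Below an OR node, it is $\delta_e$ plus the excess below the chosen child. By induction, a solution graph $S$ has excess

$$\sum_{\text{OR edges }e}p_S(e)\,\delta_e. \tag{2}$$

Under tree based semantics the same formula holds, with $p_S(e)$ replaced by the number of copies of $e$ that are used.

Proof: **[Theorem 4.1]** Process the OR nodes in reverse topological order. At each node, begin with the reference edge as the incumbent and reveal the perturbed costs one at a time. Compare each new edge with the incumbent by aggregated cost, and keep the cheaper one.

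There are $m$ comparisons in total. Let $\ell_i$ be the losing edge of the $i$-th comparison and $\gamma_i$ its margin of defeat. Then $\delta_{\ell_i}\ge\gamma_i$. The edges $\ell_1,\dots,\ell_m$ are all the OR edges except one optimal edge at each node.

Condition on the costs revealed before the $i$-th comparison. These include all costs below the current node. So $\gamma_i=|c_e-\theta|$, where $e$ is the new edge and $\theta$ is known. The conditional distribution function $\Phi_i$ of $\gamma_i$ is therefore continuous, and $\Phi_i(x)\le2\phi x$ for $x\ge0$.

Put $U_i=\Phi_i(\gamma_i)/(2\phi)$. Given the past, $U_i$ is uniform on $[0,1/(2\phi)]$. Hence $U_1,\dots,U_m$ are distributed as the swap costs of the uniform cube, and

$$U_i\le\gamma_i\le\delta_{\ell_i}. \tag{3}$$

The map $S\mapsto\{i:\ell_i\in S\}$ is injective, by Property 2.1 applied with the final incumbents as reference edges. By (2) and (3), the excess of $S$ is at least the corresponding subset sum of the $U_i$. So $\Delta_k$ is at least the $k$-th smallest subset sum, for every $k$. □

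Proof: **[Theorem 4.2(a)]** For a perturbed edge $e$, let $\mathcal F_{e,p}=\{S\in\mathcal F:p_S(e)=p\}$. We define two kinds of events, which are false if a family involved is empty.

a. $D_{e,0}$: the minimum costs of $\mathcal F_{e,0}$ and $\mathcal F\setminus\mathcal F_{e,0}$ differ by at most $t$.

b. $D_{e,p}$, for $p\ge1$: the minimum costs of $\mathcal F_{e,0}$ and $\mathcal F_{e,p}$ differ by at most $t$.

Fix all costs except $c_e$. The minimum over $\mathcal F_{e,0}$ is constant. The minimum over its complement increases with slope at least 1, and the minimum over $\mathcal F_{e,p}$ has slope $p$. The conditional probabilities of the two events are therefore at most $2\phi t$ and $2\phi t/p$.

We bound $\Pr[N(t)>2^{j-1}]$ by induction on $j$, for all feasible families at once. For $j=1$, Property 2.1 shows that some $D_{e,0}$ holds. This gives the bound $2\lambda$.

For $j\ge2$, apply Property 2.1 to all solutions of excess at most $t$. It splits them into two nonempty parts, one of which has more than $2^{j-2}$ members. Hence, for some $e$ and some $p\in\{0,\dots,P\}$, the event $D_{e,p}$ holds and $\mathcal F_{e,p}$ has more than $2^{j-2}$ members within $t$ of its own minimum.

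The latter event does not depend on $c_e$, and the induction hypothesis applies to it. Summing over $e$ and $p$ multiplies the bound for $j-1$ by $2\lambda(1+H_P)$. □

Proof: **[Theorem 4.2(b)]** Let $D=\{3,6,\dots,3n\}$. The root is an OR node with one AND child for each $p\in D$. That child has $p$ parallel edges to an OR node $u$ and one edge to an OR node $w$.

Each of $u$ and $w$ has $n$ perturbed edges to terminals. The reference edge of $u$ leads to $w$, and that of $w$ leads to a terminal. Thus $m=3n-1$ and $P=3n+1$.

All fixed costs are zero, and the perturbed costs at the root are uniform on $[0,1]$. Each perturbed cost at $u$ or $w$ has density 1 on every *window* $[-2p-t,-2p+t]$ with $p\in D$. Its remaining mass is uniform on $[0,1]$.

For each $p$ we allow the three types of solution in Table 1. There $a$ and $b$ are the costs of the perturbed edges chosen at $u$ and $w$.

| Edge at $u$ | Edge at $w$ | $g$ | Cost without the root edge |
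|---|---|---|---|
| perturbed | reference | $p^2$ | $p^2+pa$ |
| perturbed | perturbed | $p^2+2p$ | $p^2+2p+pa+b$ |
| reference | perturbed | $p^2+2p$ | $p^2+2p+(p+1)b$ |

Table 1: Feasible solutions for the choice $p$ at the root

An optimal solution uses the cheapest perturbed edges, so now let $a$ and $b$ be the two minima. Suppose $a=-2q+\xi$ and $b=-2q+\eta$ for some $q\in D$, where

$$|\eta|\le t/2,\qquad|q\xi-(q+1)\eta|\le t/2. \tag{4}$$

These inequalities imply $|\xi|\le t$, so both minima lie in the window of $q$.

At $\xi=\eta=0$, the three entries for $p$ equal $-q^2$ plus either $(p-q)^2$ or $(p-q)^2+2(p-q)$. The added term is zero for $p=q$ and at least 3 otherwise. The displacements $\xi,\eta$ change each entry by at most $(3n+1)t\le1/2$, and the root edge adds a number in $[0,1]$. Hence the optimum has $p=q$.

Up to a common constant, the three costs for $p=q$ are $q\xi$, $q\xi+\eta$ and $(q+1)\eta$. By (4) they lie within $t$ of one another, so $\Delta_3\le t$.

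The region (4) has area $t^2/q$, and different values of $q$ give disjoint events. The minima $a,b$ are independent. On the windows, each has density at least $n(1-2nt)^{n-1}\ge3n/4$. Therefore

$$\Pr[\Delta_3\le t]\ge\frac{9n^2}{16}\sum_{q\in D}\frac{t^2}q=\frac{3n^2t^2H_n}{16}\ge\frac{\lambda^2H_n}{48}.\qquad\square$$

## Appendix C. Proofs for the Expected Gaps

### C.1 Lower Bounds

We may assume $|\mathcal F|\ge k$. Let $X(S)$ be the excess of $S$. For $T>0$, put

$$Z(T)=\sum_{S\in\mathcal F}e^{-X(S)/T},\qquad\mu_T(S)=e^{-X(S)/T}/Z(T).$$

Let $\operatorname{Ent}(T)$ be the entropy of $\mu_T$, in natural logarithms.

**Lemma C.1** *For every $T>0$, $\ \Delta_k\ge T\ln k-\int_0^T\operatorname{Ent}(\tau)\,d\tau$.*

Proof: **[Lemma C.1]** The derivative of $T\ln Z(T)$ is $\ln Z(T)+\sum_S\mu_T(S)X(S)/T=\operatorname{Ent}(T)$. Also $T\ln Z(T)\to0$ as $T\to0$, because $1\le Z(T)\le|\mathcal F|$. So the integral equals $T\ln Z(T)$. Finally, $Z(T)\ge ke^{-\Delta_k/T}$. □

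Call a perturbed edge *active* if some feasible solutions contain it and others do not. For an active edge $e$, put

$$V_e=\ln\sum_{S\not\ni e}e^{-C(S)/T}-\ln\sum_{S\ni e}e^{-C(S)/T}.$$

Under $\mu_T$, the edge is present with probability $\sigma(V_e)$, where $\sigma(v)=1/(1+e^v)$. The entropy of its indicator is $h(V_e)$, where

$$h(v)=\ln(1+e^{-|v|})+\frac{|v|}{1+e^{|v|}}.$$

By Property 2.1, these indicators determine the solution. Subadditivity of entropy gives

$$\operatorname{Ent}(T)\le\sum_{e\text{ active}}h(V_e). \tag{5}$$

Moreover, $T\,\partial V_e/\partial c_e$ is the mean of $p_S(e)$ under $\mu_T$ conditioned on $e\in S$. Hence

$$\partial V_e/\partial c_e\ge1/T. \tag{6}$$

Proof: **[Theorem 5.1, lower bound]** By (6), conditionally on all other costs, $V_e$ has density at most $\phi T$. Each of the two terms of $h$ has integral $\pi^2/12$ over $[0,\infty)$. Thus $\mathbb Eh(V_e)\le\pi^2\phi T/3$. By (5) and Lemma C.1,

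$$\mathbb E\Delta_k\ge T\ln k-\pi^2m\phi T^2/6 .$$

Choose $T=3\ln k/(\pi^2m\phi)$. □

Proof: **[Theorem 5.2, lower bound]** Use the variables $U_i$ from the proof of Theorem 4.1. If $\Gamma_k$ is finite, then (2) and (3) give $k$ distinct vectors of nonnegative integers $(n_1,\dots,n_m)$ with $\sum_in_iU_i\le\Gamma_k$. Hence, in every case,

$$ke^{-\Gamma_k/T}\le\prod_{i=1}^m\big(1-e^{-U_i/T}\big)^{-1}.$$

Each $U_i$ has density at most $2\phi$, and $\int_0^\infty-\ln(1-e^{-v})\,dv=\pi^2/6$. Taking logarithms and expectations gives

$$\mathbb E\Gamma_k\ge T\ln k-\pi^2m\phi T^2/3 .$$

Choose $T=3\ln k/(2\pi^2m\phi)$. □

For Theorem 6.1, we charge the entropy of an edge to the probability that it is used. Let $w=-\sigma'$ be the logistic density. For $0<a<1$, its moment generating function is

$$M(a)=\int_{\mathbb R}e^{av}w(v)\,dv=\frac{\pi a}{\sin\pi a}.$$

**Lemma C.2** *If the costs are independent and $L$-regular, and $a=LT<1$, then every active edge satisfies*

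$$\mathbb Eh(V_e)\le(\ln M)'(a)\;\mathbb E\sigma(V_e).$$

Proof: **[Lemma C.2]** Condition on the other costs, and let $G$ be the distribution function of $V_e$. By (6), the map $c_e\mapsto V_e$ is an increasing bijection of $\mathbb R$ whose inverse is $T$-Lipschitz. Hence $G(v)e^{-av}$ is non-increasing.

We have $\sigma'=-w$ and $h'(v)=-vw(v)$, and both $\sigma$ and $h$ vanish at $+\infty$. By Fubini's theorem,

$$\mathbb E\sigma(V_e)=\int G(v)w(v)\,dv,\qquad\mathbb Eh(V_e)=\int vG(v)w(v)\,dv .$$

Consider the probability density $e^{av}w(v)/M(a)$, whose mean is $(\ln M)'(a)$. Under it, the increasing function $v$ and the non-increasing function $G(v)e^{-av}$ have nonpositive covariance. Multiplying this inequality by $M(a)$ gives the claim. □

Proof: **[Theorem 6.1, lower bound]** Every feasible solution has at most $s$ perturbed edges, so $\sum_e\sigma(V_e)\le s$. Since $(\ln M)'\ge0$, Lemma C.2 and (5) give $\mathbb E\operatorname{Ent}(T)\le s(\ln M)'(LT)$ for $T<1/L$.

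Write $x=\ln k$. By Lemma C.1, for $0<a<1$,

$$L\,\mathbb E\Delta_k\ge ax-s\ln M(a).$$

Euler's product for the sine gives

$$\ln M(a)=-\sum_{n\ge1}\ln\Big(1-\frac{a^2}{n^2}\Big)\le\frac{\pi^2}6\cdot\frac{a^2}{1-a}.$$

Put $b=\pi^2s/6$ and $a=x/(x+2b)$. Then $s\ln M(a)\le ax/2$. So $L\,\mathbb E\Delta_k\ge x^2/(2x+4b)$, which is the stated bound. □

### C.2 Tightness

Let $d(n)$ count the partitions of $n$ into distinct parts, and let $u(n)$ count all partitions of $n$. Hardy and Ramanujan (1918) proved that

$$\ln d(n)\sim\pi\sqrt{n/3},\qquad\ln u(n)\sim\pi\sqrt{2n/3}.$$

Among any $K\ge k$ distinct feasible solutions, at least $K-k+1$ have excess at least $\Delta_k$. So if each of them has expected excess at most $B$, then

$$\mathbb E\Delta_k\le\frac{KB}{K-k+1}. \tag{7}$$

The solutions may depend on the costs. The same inequality holds for $\Gamma_k$ if their costs are distinct. Below we take $K\ge k\ln k$, so the right side is $(1+o(1))B$.

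Proof: **[Theorem 5.1, tightness]** Take the least $n$ with $d(n)\ge k\ln k$. Then $n\sim3\ln^2k/\pi^2$, and $n\le m$ for large $k$. In the uniform cube, the $i$-th cheapest swap has expected cost $i/(2\phi(m+1))$.

For each partition of $n$ into distinct parts, apply the swaps whose ranks are its parts. This gives $d(n)$ distinct solutions, each of expected excess $n/(2\phi(m+1))$. Apply (7). □

Proof: **[Theorem 5.2, tightness]** Replace every edge leaving the root of the uniform cube by $m$ parallel edges. Take the least $n$ with $u(n)\ge k\ln k$. Then $n\sim3\ln^2k/(2\pi^2)$, and $n\le m$ for large $k$.

For a partition of $n$ with $n_i$ parts equal to $i$, apply the $i$-th cheapest swap in $n_i$ copies of its node. The resulting $u(n)$ costs are almost surely distinct. Each has expected excess $n/(2\phi(m+1))$. Apply (7). □

Proof: **[Theorem 6.1, tightness]** Take $Q_{2s}$ with zero fixed costs and $g=0$. Let each perturbed cost be minus an exponential variable of rate $L$. A solution is feasible if it has exactly $s$ perturbed edges.

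Rank the perturbed edges by cost, so that the optimum uses ranks $1,\dots,s$. By memorylessness, the spacing between ranks $i$ and $i+1$ has mean $1/(iL)$.

Take the least $n$ with $u(n)\ge k\ln k$. Then $n\sim3\ln^2k/(2\pi^2)=o(s)$. For a partition $\nu_1\ge\nu_2\ge\cdots$ of $n$, padded with zeros, use the ranks $s+1-i+\nu_i$ for $1\le i\le s$. These ranks are distinct and at most $2s$, and different partitions give different solutions.

The excess of such a solution is a sum of $n$ spacings, counted with repetition, each of index at least $s+1-n$. Its expectation is at most $n/(L(s+1-n))$. By (7),

$$\mathbb E\Delta_k\le(1+o(1))\frac{3\ln^2k}{2\pi^2sL},$$

which matches the lower bound. □
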